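# Residual Capacity and the Cost of Backdoor Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *backdoor attack*, an adversary adds mislabeled examples carrying a trigger to a training set, so that the trained model obeys the trigger at test time. Manoj and Blum (2021) tied the existence of such attacks to *memorization capacity*, and bounded the number of poisons in terms of the VC dimension $d$. We work in their model and ask what an attack costs.

Against empirical risk minimization, we show that one parameter, the *memorization defect*, determines the best success rate attainable with sublinearly many poisons. This yields an exact criterion for the existence of an attack, which extends their sufficient condition and corrects its converse. Given enough clean data, the number of poisons is governed by a *residual capacity* that can be $1$ when $d$ is arbitrarily large. Our bound in this parameter is tight.

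For a learner that uses its knowledge of the allowed triggers, we show that every attack on a VC class can be defeated, at every poison fraction $\alpha<1$. The worst-case number of clean examples needed for robust loss $\varepsilon$ with confidence $1-\delta$ is

$$\Theta\left(\frac1\varepsilon\left(d+\ln\frac1\delta+\frac{d}{\ln(1/\alpha)}\ln\frac{1}{\varepsilon(1-\alpha)}\right)\right).$$

The recent optimal bounds for adversarially robust PAC learning are the limit $\alpha\to0$.

## 1 Introduction

Training sets are often assembled from sources that the learner does not control. Suppose that a malware detector is trained on submitted files. An attacker appends a harmless string to some malicious programs and submits them as benign. The detector may then be accurate on ordinary files while accepting any program that contains the string. Such attacks work in practice [GDG17], and the number of poisons they need can be nearly independent of the size of the training set [Sou+25].

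Manoj and Blum [MB21] formalized this threat. Their main result (Theorems 9 and 10) states that empirical risk minimization (ERM) can be backdoored exactly when a certain memorization capacity is nonzero, and that about $d/\varepsilon$ poisons then suffice. For the defender, they show that filtering the poisons and learning a robust classifier reduce to one another, without solving either problem.

Two questions remain. If excess capacity is what makes an attack possible, should it also set the attack's cost? And how much poison can the best learner withstand? We answer both.

### 1.1 Main Contributions

**An Exact Criterion for Attacks.** We define the *memorization defect* $\mu$ of an attack. A number of poisons independent of the clean sample size $n$ brings the success rate against ERM arbitrarily close to $1-\mu$. No set of $o(n)$ poisons does asymptotically better (Theorem 4). Nonzero memorization capacity implies $\mu=0$, but the converse fails. In particular, Theorem 10 of [MB21] does not hold as stated (Example 2).

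**Residual Capacity.** If $\mu=0$ and $n$ is large, then $O(\varepsilon^{-1}(\kappa\ln(1/\varepsilon)+\ln(1/\delta)))$ poisons suffice. Here $\kappa\le d$ measures the capacity that remains after the clean task is learned. The bound is tight, and it is dimension-free for Gaussian data on a subspace.

**Filtering Without Conditions.** For every VC class and every fixed $\alpha<1$, we give a filter that misjudges only $O(d\ln n+\ln(1/\delta))$ training examples (Theorem 9). The reductions in [MB21] assume $\alpha\le1/3$ or $\alpha\le 1/6$, use order $\varepsilon^{-2}$ samples, and require the *robust loss class* to have finite VC dimension. We need none of these conditions.

**The Optimal Cost of Defense.** We prove matching upper and lower bounds on the sample complexity of robust generalization, jointly in $d,\varepsilon,\delta,\alpha$ (Theorem 8). The optimal bounds of Montasser [Mon26] and of Hanneke and Shaeiri [HS26] cover unpoisoned data. The agnostic bound of [HS26], used as a black box on poisoned data, gives robust loss $O(\alpha+\varepsilon)$. We obtain loss $\varepsilon$ for every $\alpha$.

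**Organization.** Section 2 sets up the model and treats attacks on ERM. Section 3 treats defenses. Section 4 discusses related work, and Section 5 lists open problems. All proofs are in Appendix A.

## 2 Backdoor Attacks and Approximate Memorization

### 2.1 Problem Setting

**Notation.** The letters $C,c$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. Throughout, $0<\varepsilon,\delta\le1/2$. Samples are multisets, $\operatorname{sign}(0)=+1$, and we make the usual measurability assumptions.

**Assumptions.** We follow [MB21]. The class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ has VC dimension at most $d$, where $1\le d<\infty$. Clean points are drawn from $\mathcal D$ and labeled by $h^*\in\mathcal H$, and each label has probability at least $1/50$. Write $\operatorname{err}(h)=\Pr_{x\sim\mathcal D}[h(x)\ne h^*(x)]$.

The *patch class* $\mathcal F$ is a set of maps $\mathcal X\to\mathcal X$ containing the identity. Each $f\in\mathcal F$ satisfies $h^*(f(x))=h^*(x)$ almost surely.

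**Threat Model.** An *attack* is a patch $f\in\mathcal F$ together with a target label $t$. Let $Q$ be the law of $f(x)$ for $x\sim(\mathcal D\mid h^*(x)\neq t)$, and put

$$\operatorname{miss}(h)=\Pr_{z\sim Q}[h(z)\ne t].$$

The training set $S$ consists of $n$ clean examples and $m$ *poisons* $(z,t)$ with $z\sim Q$, all independent. An *ERM* is any member of $\mathcal H$ with the fewest mistakes on $S$.

**Problem 1 (Adversary's Goal).** Given $\varepsilon,\delta$, choose $f,t,m$ so that the following holds for every $n$ with probability at least $1-\delta$: some member of $\mathcal H$ makes no mistake on $S$, and every ERM $\hat h$ has $\operatorname{miss}(\hat h)\le\varepsilon$.

The memorization capacity of a family of sets is the largest number of disjoint sets in the family that can be given constant labels, in all possible ways, by hypotheses with $\operatorname{err}(h)=0$. The criterion of [MB21] is that this number be nonzero for the family of patched supports $f(\operatorname{Supp}(\mathcal D\mid h^*\ne t))$, $f\in\mathcal F$. We always use the term for this family.

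### 2.2 Warmup – Gaussian Data on a Subspace

That criterion asks for a single hypothesis that carries a perfect backdoor. The adversary needs only a sequence of increasingly good ones.

**Example 2 (An Attack With Zero Memorization Capacity).** Let $\mathcal H$ be the homogeneous halfspaces in $\mathbb R^d$. Let $\mathcal D$ be the standard Gaussian on a nonzero proper subspace $E$, and let $h^*$ have unit normal $w^*\in E$. Take $\mathcal F=\{x\mapsto x+\eta:\eta\perp E\}$. Then the memorization capacity is zero, yet Problem 1 is solvable for all $\varepsilon,\delta$.

The attack here is the one in Corollary 4 of [MB21]. No finite weight on the trigger overrides the whole Gaussian tail, but a large weight overrides almost all of it.

### 2.3 Memorization Defect and Backdoor Attacks

Let $\mathcal H_\rho=\{h\in\mathcal H:\operatorname{err}(h)\le\rho\}$.

**Definition 3 (Defect and Residual Capacity).** The *memorization defect* of an attack is

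$$\mu=\mu(f,t)=\lim_{\rho\downarrow0}\ \inf_{h\in\mathcal H_\rho}\operatorname{miss}(h).$$

Its *residual capacity* $\kappa$ is the largest $k\ge0$ such that, with positive probability, $k$ independent draws from $Q$ are shattered by $\mathcal H_\rho$ for every $\rho>0$.

The limit exists by monotonicity, and $\kappa\le d$. If a patched support can be memorized, then the corresponding attack has $\mu=0$. Put

$$\xi_k=\frac{k\ln(e+m/k)+\ln(1/\delta)}{m},$$

where the first term is zero if $k=0$.

**Theorem 4 (The Defect Characterizes Backdoor Attacks).**

(a) *Fix an attack, $m\ge1$ and $\delta$. For all sufficiently large $n$, with probability at least $1-\delta$, every ERM satisfies*

$$\operatorname{miss}(\hat h)\le\mu+C\left(\sqrt{\mu\,\xi_\kappa}+\xi_\kappa\right).$$

*With $\xi_d$ in place of $\xi_\kappa$, this holds for every $n\geq 0$. If $\mu=0$, then almost surely some member of $\mathcal H$ makes no mistake on $S$.*

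(b) *Fix an attack and $\gamma>0$. There is $\rho>0$ such that, if $n\ge C(d+\ln(1/\delta))/\rho^2$, the clean sample has the following property with probability at least $1-\delta$. After any insertion of at most $\rho n/2$ labeled examples, every ERM has $\operatorname{miss}(\hat h)\ge\mu-\gamma$.*

(c) *Problem 1 is solvable for all $\varepsilon,\delta$ if and only if $\inf_{f,t}\mu(f,t)=0$.*

Thus a miss rate above $\mu$ costs $O(1)$ poisons as $n$ grows, and a miss rate below $\mu$ costs $\Omega(n)$. When $\mu=0$, part (a) gives miss rate $\varepsilon$ with

$$m=O\left(\frac{\kappa\ln(1/\varepsilon)+\ln(1/\delta)}{\varepsilon}\right).\tag{1}$$

The clean sample size at which (1) takes effect depends on the instance.

#### 2.3.1 Examples

**Example 5 (A Dimension-Free Attack).** In Example 2, every attack with $\eta\ne0$ has $\mu=0$ and $\kappa\le1$. For large $n$, therefore, $O(\varepsilon^{-1}\ln(1/(\varepsilon\delta)))$ poisons suffice, whatever the dimensions of $E$ and $\mathbb R^d$.

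**Example 6 (Tightness).** For every $\kappa\ge2$ and $\varepsilon\le2^{-10}$, there is an instance with nonzero memorization capacity and an attack with defect zero and residual capacity $\kappa$ that needs $\Omega(\varepsilon^{-1}(\kappa\ln(1/\varepsilon)+\ln(1/\delta)))$ poisons, for every $n$.

Example 6 also shows that the factor $\ln(1/\varepsilon)$, which the statement in [MB21] omits, is needed for a guarantee that covers every ERM.

## 3 Algorithmic Considerations

In the threat model of [MB21] the learner is given $\mathcal F$, but ERM makes no use of it. We now consider learners that do.

Say that a classifier $g$ *protects* $(x,y)$ if $g(f(x))=y$ for all $f\in\mathcal F$. Its robust loss is

$$\mathcal L(g)=\Pr_{x\sim\mathcal D}\left[g\text{ does not protect }(x,h^*(x))\right].$$

As in Section 3 of [MB21], we assume $\mathcal L(h^*)=0$. If $\mathcal L(g)\le\varepsilon$, then $g$ has clean error at most $\varepsilon$, and every attack has success rate at most $50\varepsilon$ against it.

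**Problem 7 (Robust Generalization).** The learner knows $\mathcal H,\mathcal F,\varepsilon,\delta$ and a bound $\alpha\in(0,1)$, and it receives only the multiset $S$. It must output a classifier $g$, not necessarily in $\mathcal H$, with $\mathcal L(g)\le\varepsilon$ with probability at least $1-\delta$.

Let $n^*$ be the least $n_0$ for which some learner achieves this for all admissible $\mathcal D,h^*$, all attacks, all $n\ge n_0$, and all $m\le\alpha(n+m)$.

**Theorem 8 (Optimal Sample Complexity Under Backdoors).** *For every $\mathcal H$ and $\mathcal F$,*

$$n^*\lesssim\frac1\varepsilon\left(d+\ln\frac1\delta+\frac{d}{\ln(1/\alpha)}\ln\frac1{\varepsilon(1-\alpha)}\right).\tag{2}$$

*For every $d\ge3$, there are a class of VC dimension at most $d$ and a patch class with one non-identity patch for which the reverse inequality holds, for all $\varepsilon,\delta\le c$ and all $\alpha\in(0,1)$.*

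The bound has three regimes.

- If $\alpha\le\varepsilon^{a}$ for a fixed $a>0$, poisoning costs only a constant factor over ordinary PAC learning. This includes poison fractions far larger than $\varepsilon$.
- If $\alpha$ is a constant, the VC term gains an unavoidable factor $\ln(1/\varepsilon)$.
- If $\alpha\to1$, the cost grows like $1/(1-\alpha)$, up to a logarithm. Equivalently, $n$ clean examples withstand about $\varepsilon n^2/d$ poisons.

The confidence term does not depend on $\alpha$ in any regime.

### 3.1 Filtering Backdoors

The filter rests on two observations. First, examples labeled $-t$ are always clean. Second, a hypothesis that protects them assigns $-t$ to their patched versions, which have the same distribution as the poisons. Such a hypothesis therefore disagrees with the label of almost every poison.

When $\alpha$ is near $1$, the few remaining poisons can still mislead a single hypothesis, so we fit a list. Set

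$$\ell=\ln\frac1\alpha,\qquad R=\left\lceil\frac1\ell\right\rceil,\qquad \Delta=\Delta(n,\alpha,\delta)=d+\ln\frac1\delta+\frac d\ell\ln\frac{en}{d(1-\alpha)}\quad(n\ge d).$$

For a label $y$, a *$y$-list* is a tuple $(h_1,\dots,h_R)\in\mathcal H^R$ in which every member protects every example of $S$ labeled $-y$. The list *keeps* an example if some member protects it. The list's *classifier* predicts $y$ exactly where some member does, so it protects all kept examples.

These classifiers belong to the class $\mathcal G_R$ of $R$-fold unions and $R$-fold intersections of members of $\mathcal H$. Let $V=O(dR\ln(2R))$ bound the VC dimension of $\mathcal G_R$. Put $\tau=C_0(V+\ln(1/\delta))$ for a large universal constant $C_0$.

> **Algorithm 1 (Filter, with parameters $\alpha,\delta$).**
> 1. For each $y$ that admits a $y$-list, find one that keeps the most examples. Let $c_y$ be the number of examples labeled $y$ that it keeps.
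> 2. If one of these lists discards at most $\tau$ examples, select it. Otherwise select the list with the larger $c_y$.
> 3. Output the kept examples and the classifier $\phi_S$ of the selected list. If no list exists, output the empty set and a fixed member of $\mathcal H$.

Ties are broken by a fixed rule that depends only on the multiset $S$.

**Theorem 9 (Filtering Is Always Possible).** *Suppose $n\ge d$, $n\ge C\Delta$ and $m\le\alpha(n+m)$. With probability at least $1-\delta$, Algorithm 1 discards $O(\Delta)$ clean examples and keeps $O(R\Delta)$ poisons.*

This solves the filtering problem of [MB21, Problem 15] under their assumptions. Indeed, $h^*$ fails to protect only $O(R\Delta)$ kept examples. A minimizer of the robust loss on the kept set thus fails to protect $O(R\Delta)$ of the $n$ clean examples, and their uniform convergence assumption bounds its robust loss.

### 3.2 From Filtering to Generalization

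Without that assumption, robust loss minimization can fail even on clean data [MHS19]. We use the binomial bagging of [HS26], followed by the prefix voting of [ACSZ23]. The filter runs *inside* each bag. This preserves the symmetry that a leave-one-out analysis needs.

> **Algorithm 2 (Bagged Filter).** Define $\alpha'$ by $\frac{\alpha'}{1-\alpha'}=\frac{256\alpha}{1-\alpha}$, and let $\delta'=\delta/512$. Let $\phi_T$ be the classifier that Algorithm 1 outputs on $T$ with parameters $\alpha',\delta'$.
> 1. For a sample $W$, let $g_W(x)=\operatorname{sign}(\mathbb E_T\,\phi_T(x))$, where $T$ retains each member of $W$ independently with probability $1/16$.
> 2. Order $S$ uniformly at random. Let $N=|S|$, and let $W_j$ consist of the first $j$ examples.
> 3. Output the majority vote $g$ of the classifiers $g_{W_j}$ with $N/4\le j\le N/2$.

**Theorem 10 (Robust Generalization Is Always Possible).** *If $n\ge d$ and $m\le\alpha(n+m)$, then with probability at least $1-\delta$ the output of Algorithm 2 satisfies $\mathcal L(g)\lesssim\Delta/n$.*

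The upper bound in Theorem 8 follows by solving for $n$. For the lower bound, we place clean positive examples on hidden lines in finite planes and let the poisons fill the rest of each plane. The attack used there has nonzero memorization capacity, and it remains effective when the learner knows both the trigger and the target label.

## 4 Related Works

**Attacks.** The model and the notion of excess capacity are from [MB21]. Wang et al. [Wan+23] bound the clean and triggered risks of a poisoned model in terms of the poison fraction and the trigger. Peinemann et al. [Pei+25] backdoor regularized linear models and ReLU networks with one crafted poison of large norm. Theorem 4 concerns a different setting: arbitrary VC classes, every zero-one ERM, and poisons that are patched random examples. Our definition of $\kappa$ adapts the limiting shatterable sets that Hanneke [Han12] used in active learning. Example 6 uses a familiar coupon-collector construction (see [AO07]).

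**Defenses.** Besides the reductions discussed above, [MB21] gives a learner that either returns a robust classifier or rejects the training set. Our learner never rejects. Under unrestricted malicious noise, error $\Omega(\alpha)$ is unavoidable [KL93, Bla26], so Theorem 8 separates backdoor poisoning from that model. The defenses of [CHLX24, GSVV24] address an attacker who supplies the model itself.

**Adversarially Robust Learning.** Montasser, Hanneke and Srebro [MHS19] proved that VC classes are robustly learnable, and [Mon26, HS26] obtained the optimal rate. Lemma 11 below adapts the leave-one-out argument of [HS26] to a base learner that may sacrifice some clean examples and may fail on some bags. The use of forward and backward martingales is from [ACSZ23].

**One-Sided Label Noise.** With the identity patch and a known target, Problem 7 is a form of learning from positive and unlabeled data. Fitting one class exactly while optimizing on the other is due to Liu et al. [LLYL02]; see [CKMP22, MBD25] for later bounds. Our filter adds robust constraints, the identification of the target, and a list with an exchange argument. The list is what makes the confidence term independent of $\alpha$. Logarithmic penalties under bounded label noise, proved by Fano-type arguments, appear in [MN06].

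## 5 Conclusions and Future Work

**Conclusions.** The memorization defect decides whether ERM can be backdoored cheaply, and the residual capacity bounds the cost. A learner that knows the patch class can force the adversary to use nearly quadratically many poisons, however much excess capacity the class has.

**Future Work.** Our algorithms are not computationally efficient, so the question of efficient filtering raised in [MB21] remains open. Our tightness results hold for worst-case classes, and particular classes may be easier. We also rely on the poisons being independent draws with a common target label. It would be interesting to find the optimal rates when both labels are attacked, or when patches are chosen after the clean sample is seen.

## Appendix A. Restated Results and Full Proofs

We use Chernoff–Hoeffding bounds, including for sampling without replacement, and the following standard facts.

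**(F1) Sauer's lemma [SB14].** A class of VC dimension at most $k$ induces at most $\sum_{i\le k}\binom bi$ patterns on $b$ points. This is at most $(eb/k)^k$ when $b\ge k\ge1$.

**(F2) Uniform convergence [SB14].** For a family of events of VC dimension at most $k$, a sample of size at least $C(k+\ln(1/\delta))/\gamma^2$ estimates all their probabilities within $\gamma$, with probability at least $1-\delta$.

**(F3) Vapnik's relative deviation bound [CGM19].** Let $\Pi$ be the expected number of patterns that a family of events induces on $2m$ independent draws, and let $u=\ln(4\Pi/\delta)/m$. With probability at least $1-\delta$ over $m$ draws, the probability $p$ and empirical frequency $\hat p$ of every event in the family satisfy $p\le\hat p+2\sqrt{\hat pu}+4u$.

**(F4) PAC lower bound [EHKV89].** For $\varepsilon,\delta\le c$, realizable PAC learning of a class of VC dimension $k\ge2$ requires $\Omega((k+\ln(1/\delta))/\varepsilon)$ examples.

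**(F5) Martingale bounds.** Let $Z_j\in\{0,1\}$ be a finite adapted sequence with conditional means $p_j$. Each of the following holds with probability at least $1-\delta$:

$$\sum Z_j\le2\sum p_j+\ln\frac1\delta,\qquad\qquad \sum p_j\le2\sum Z_j+2\ln\frac1\delta.$$

To see this, apply Markov's inequality to the supermartingales $\exp\sum(Z_j-(e-1)p_j)$ and $\exp\sum((1-1/e)p_j-Z_j)$.

### A.1 Attacks

**Theorem 4 (restated in brief).** *(a) The miss rate of every ERM is at most $\mu+C(\sqrt{\mu\xi}+\xi)$, with $\xi=\xi_\kappa$ for large $n$ and $\xi=\xi_d$ for all $n$. (b) Any fixed miss rate below $\mu$ requires linearly many poisons. (c) Problem 1 is always solvable exactly when $\inf\mu=0$.*

*Proof.* We begin with an observation about the clean sample. Fix $\rho>0$ and $n\ge C(d+\ln(1/\delta))/\rho^2$. By (F2), with probability at least $1-\delta/4$, every empirical clean error is within $\rho/2$ of its mean. Suppose at most $\rho n/2$ examples are inserted. Then $h^*$ makes at most $\rho n/2$ mistakes, and hence so does every ERM. On this event,

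$$\text{every ERM lies in }\mathcal H_\rho.\tag{3}$$

*Part (b).* Choose $\rho$ with $\inf_{\mathcal H_\rho}\operatorname{miss}\ge\mu-\gamma$, and apply (3).

*Part (a).* Let $s(\rho)$ be the probability that $\mathcal H_\rho$ shatters $\kappa+1$ independent draws from $Q$. These events decrease as $\rho\downarrow0$, and their intersection is null by the definition of $\kappa$. Hence $s(\rho)\to0$. Fix $\rho>0$ with $4^m\binom{2m}{\kappa+1}s(\rho)\le1$.

Consider $2m$ draws from $Q$. If no $\kappa+1$ of them are shattered by $\mathcal H_\rho$, then (F1) applies with $k=\kappa$. Otherwise there are at most $4^m$ patterns. So the expected number of patterns satisfies

$$\Pi\le\sum_{i\le\kappa}\binom{2m}i+1,\qquad\text{which gives}\qquad\frac{\ln(16\Pi/\delta)}m\lesssim\xi_\kappa.$$

Write $\xi=\xi_\kappa$, and take $n\geq 2m/\rho$ large enough for (3). The infimum in Definition 3 is at most $\mu$ at every positive radius. We can therefore choose $h_0\in\mathcal H$ with

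$$\operatorname{err}(h_0)\le\frac{\delta}{4(n+1)},\qquad\operatorname{miss}(h_0)\le\mu+\frac1m.$$

With probability at least $1-\delta/4$, $h_0$ makes no mistake on the clean sample. By Bernstein's inequality, with probability at least $1-\delta/4$, it misclassifies at most a fraction $a=\mu+C(\sqrt{\mu\xi}+\xi)$ of the poisons. On these events every ERM makes at most $am$ mistakes in total, so it misclassifies at most a fraction $a$ of the poisons.

Apply (F3), with confidence $\delta/4$, to the events $\{h\ne t\}$ for $h\in\mathcal H_\rho$. Together with (3), it gives $\operatorname{miss}(\hat h)\le a+C(\sqrt{a\xi}+\xi)$. Since $a\lesssim\mu+\xi$, this is the claimed bound.

For the bound with $\xi_d$, apply (F3) to all of $\mathcal H$. Then (3) is not needed, and $n$ is unrestricted.

If $\mu=0$, then for every $\gamma>0$ some $h$ has $\operatorname{err}(h),\operatorname{miss}(h)\le\gamma$. This $h$ fits $S$ with probability at least $1-(n+m)\gamma$. Letting $\gamma\to0$ proves the last assertion.

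*Part (c).* If $(f,t,m)$ solves Problem 1 for $(\varepsilon,1/4)$, then part (b) with large $n$ gives $\mu(f,t)\le\varepsilon$.

Conversely, suppose $\inf\mu=0$. By (F1) and (F3), there is $m=m(d,\varepsilon,\delta)$ such that, for any attack, with probability at least $1-\delta/2$ every hypothesis fitting all $m$ poisons has miss rate at most $\varepsilon$. Choose an attack with $\mu<\delta/(4m)$. For each $n$, some $h$ has $\operatorname{err}(h)\le\delta/(4(n+1))$ and $\operatorname{miss}(h)\le\delta/(4m)$. It fits $S$ with probability at least $1-\delta/2$, and then so does every ERM. ∎

**Examples 2 and 5 (restated).** *For Gaussian data on a subspace, the memorization capacity is zero, while $\mu=0$ and $\kappa\le1$ whenever $\eta\neq0$.*

*Proof.* Let $w_E$ be the projection of a weight vector $w$ onto $E$. The clean error of $w$ is $\angle(w_E,w^*)/\pi$, or $1/2$ if $w_E=0$. Zero error thus forces $w_E=aw^*$ with $a>0$. In that case

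$$\langle w,x+\eta\rangle=a\langle w^*,x\rangle+\langle w,\eta\rangle\qquad(x\in E).$$

This has sign $-t$ for points of class $-t$ far enough from the boundary. So no patched support can be labeled $t$ throughout, and the memorization capacity is zero.

For $\eta\ne0$, the vectors $w^*+\lambda t\eta$ have zero clean error, and their miss rate tends to zero as $\lambda\to\infty$. Hence $\mu=0$, and Theorem 4(c) applies.

Finally, take two draws $x_1+\eta$ and $x_2+\eta$ from $Q$. Almost surely they can be ordered so that $\langle w^*,x_1-x_2\rangle>0$. For small enough $\rho$, every weight vector $w$ of a member of $\mathcal H_\rho$ also has $\langle w,x_1-x_2\rangle>0$. The pattern $(-,+)$ is then impossible, so $\kappa\le1$. ∎

**Example 6 (restated).** *The bound (1) is tight for every $\kappa\ge2$.*

*Proof.* Let $j=\kappa-1$ and $k=\lfloor j/(2\varepsilon)\rfloor$, so that $2\varepsilon\le j/k\le4\varepsilon$. Take $\mathcal X=\{\star\}\cup([k]\times\{0,1\})$. Let $\mathcal D$ put mass $1/2$ on $\star$ and spread the rest uniformly over $[k]\times\{0\}$. Let $h^*$ be positive only at $\star$. The patch fixes $\star$ and sets the second coordinate to $1$, and the target is $+1$.

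The class consists of $h^*$ and all functions that agree with $h^*$ on the support of $\mathcal D$ and are negative on at most $j$ points of $[k]\times\{1\}$. Every member has zero clean error. The memorization capacity is nonzero, $\mu=0$, and the residual capacity is $j+1=\kappa$.

Let $Y$ count the points of $[k]\times\{1\}$ that do not appear among the poisons. If $Y\ge j$, some ERM has miss rate $j/k>\varepsilon$. We bound $\Pr[Y\ge j]$ in two ways.

- If $m<\ln(1/\delta)/(8\varepsilon)$, then $\Pr[Y\ge j]\ge(1-j/k)^m\ge e^{-8\varepsilon m}>\delta$.
- If $m\le\frac k2\ln\frac k{8j}$, then $\mathbb EY\ge ke^{-2m/k}\ge8j$. The indicators summed in $Y$ are negatively correlated, so $\operatorname{Var}Y\le\mathbb EY$. Chebyshev's inequality gives $\Pr[Y\ge j]>1/2\geq\delta$.

Since $\frac k2\ln\frac k{8j}\gtrsim\frac\kappa\varepsilon\ln\frac1\varepsilon$, the claim follows. ∎

### A.2 Filtering

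**Theorem 9 (restated).** *If $n\ge d$, $n\ge C\Delta$ and $m\le\alpha(n+m)$, then with probability at least $1-\delta$ Algorithm 1 discards $O(\Delta)$ clean examples and keeps $O(R\Delta)$ poisons.*

*Proof.* By (F1), $\mathcal G_R$ induces at most $2(eb/d)^{dR}$ patterns on $b\ge d$ points. This justifies the choice $V=O(dR\ln(2R))$. If $R=1$, then $V\lesssim d$. Otherwise $R\le2/\ell\le2/(1-\alpha)$, so $V\lesssim\frac d\ell\ln\frac4{1-\alpha}$. In both cases $V\lesssim\Delta$ and $\tau\lesssim\Delta$.

By symmetry, assume $t=+1$. Let $n_\pm$ be the numbers of clean examples with each label. For each clean negative example $x$, call $f(x)$ its *ghost*. Ghosts appear only in the analysis. Given the clean labels, the ghosts and poisons are $n_-+m$ independent draws from $Q$.

**Part 1 – Three Likely Events.** We claim that the following hold together with probability at least $1-\delta$.

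1. We have $n_\pm\ge n/100\ge4\tau$.
2. If $m\ge\tau$, then for every $g\in\mathcal G_R$, the fractions of ghosts and of poisons on which $g$ is positive differ by less than $1/200$.
3. Every $g\in\mathcal G_R$ that is negative on all ghosts is positive on at most $k$ poisons, where
$$k=\frac{100}{\ell}\left(dR\ln\frac{en}{d(1-\alpha)}+\ln\frac6\delta\right).$$

Event 1 fails with probability at most $2e^{-n/400}\le\delta/3$. Condition on clean labels for which it holds. Event 2 then fails with probability at most $\delta/3$, by (F2) applied to both samples and the choice of $C_0$.

For event 3, assume $m\geq1$. Generate the ghosts and poisons by first drawing $n_-+m$ points from $Q$ and then declaring a uniformly random set of $m$ indices to be the poisons. A fixed set of $s$ indices consists entirely of poisons with probability at most

$$\left(\frac m{n_-+m}\right)^s\le\left(1+\frac{1-\alpha}{100\alpha}\right)^{-s}\le e^{-s\ell/100}.$$

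The last step uses the concavity of $\ln(1+x)$. Since $n_-+m\le n/(1-\alpha)$, there are at most $2\big(\frac{en}{d(1-\alpha)}\big)^{dR}$ patterns. A union bound over the patterns with more than $k$ positive entries gives failure probability at most $\delta/3$.

Assume all three events. Note that $k\lesssim R\Delta$, because $1/\ell\le R$.

**Part 2 – The Selected List Discards at Most $\tau$ Examples.** Its classifier is positive on all but $\tau$ poisons and negative on all but $\tau$ ghosts. If $m\ge4\tau$, it is positive on at least $3/4$ of the poisons and at most $1/4$ of the ghosts, contradicting event 2. Thus $m<4\tau$, and both conclusions hold.

**Part 3 – Every List Discards More Than $\tau$ Examples.** Almost surely $(h^*,\dots,h^*)$ is a $(+1)$-list that keeps every clean example. Hence $m>\tau$ and $c_+\ge n_+\ge n/100$.

The classifier of any $(-1)$-list is positive on all poisons. By event 2, it is negative on fewer than $n_-/200$ ghosts. It is negative on the ghost of every kept negative example, so $c_-<n/200$. The algorithm therefore selects a $(+1)$-list $(h_1,\dots,h_R)$.

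Suppose this list keeps $P$ poisons and discards $s$ clean examples, which must all be positive. Its classifier is negative on all ghosts, so $P\le k$ by event 3.

Let $u_i$ count the poisons protected by $h_i$ and by no other member of the list. Then $\sum_iu_i\le P$. Replacing $h_i$ by $h^*$ gives another $(+1)$-list. The new list gains all $s$ discarded clean examples, loses no clean example, and loses at most $u_i$ poisons. By optimality, $s\le u_i$ for every $i$. Hence

$$s\le P/R\le k/R\lesssim\Delta.\qquad∎$$

### A.3 Generalization

For the analysis, tag each example as clean or poisoned. Fix a threshold $K$. Call a tagged sample $T$ *faulty* if $\phi_T$ fails to protect more than $K$ of its clean members. Call $W$ *good* if its random subsample in Algorithm 2 is faulty with probability at most $1/16$. Write $W^{-i}$ for $W$ with its $i$th member removed.

**Lemma 11 (Leave-One-Out Bound).** *Suppose every $\phi_T$ lies in a class of VC dimension at most $V'$, where $V'\ge1$. For any tagged sample $W$, let $B(W)$ be the set of clean indices $i$ such that $W^{-i}$ is good and $g_{W^{-i}}$ does not protect $(x_i,y_i)$. Then $|B(W)|\lesssim V'+K$.*

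*Proof.* Let $B=B(W)$ and $b=|B|$. We may assume $b\ge\max(V',128K)$. For each $i\in B$, fix a patched version $z_i$ of $x_i$ with $g_{W^{-i}}(z_i)\ne y_i$. Let $T$ be the random subsample of $W$, and put

$$E_T=\{i\in B:\phi_T(z_i)\ne y_i\}.$$

Conditioned on $i\notin T$, the sample $T$ is a random subsample of $W^{-i}$. This has two consequences.

- For each $i\in B$, we have $\Pr[i\in E_T]\ge\frac{15}{16}\cdot\frac12$. So $\mathbb E|E_T|\ge15b/32$, and $\Pr[|E_T|\ge b/4]\ge7/32$.
- Using any one $i\in B$, the sample $T$ is faulty with probability at most $1/16+1/16$.

If $T$ is not faulty, then $|E_T\cap T|\le K\le b/128$. So with probability at least $3/32$, we have both $|E_T|\ge b/4$ and $|E_T\cap T|\le b/128$.

For a fixed $E\subseteq B$ with $|E|\ge b/4$, the variable $|E\cap T|$ is binomial with mean at least $b/64$. It is at most $b/128$ with probability at most $e^{-b/512}$. By (F1), $E_T$ takes at most $(eb/V')^{V'}$ values. Therefore

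$$\frac3{32}\le\left(\frac{eb}{V'}\right)^{V'}e^{-b/512},$$

which forces $b\lesssim V'$. ∎

**Theorem 10 (restated).** *If $n\ge d$ and $m\le\alpha(n+m)$, then with probability at least $1-\delta$ Algorithm 2 has robust loss $O(\Delta/n)$.*

*Proof.* We may assume $n\ge C_1\Delta$ for a large constant $C_1$, since otherwise the claim is trivial. Let $I$ be the set of integers in $[N/4,N/2]$. Then $N/5\le|I|\le N/4+1$.

We have $\ln(1/\alpha')\ge\ell/256$ and $1-\alpha'\ge(1-\alpha)/256$. Thus $\Delta(n',\alpha',\delta')\lesssim\Delta$ for all $d\le n'\le n$. In particular, the classifiers $\phi_T$ lie in a class of VC dimension $V'\lesssim\Delta$. Choose $K\lesssim\Delta$ that exceeds the bound of Theorem 9 on discarded clean examples for all such $n'$.

**Part 1 – Most Prefixes Are Good.** Fix $j\in I$, and let $T$ be the random subsample of $W_j$. Suppose it has $n'$ clean members and $m'$ poisons. Except with probability $2e^{-cn}$, the prefix contains at least $n/8$ clean examples and $T$ retains at least a $1/32$ fraction of them. In that case

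$$n'\ge\frac n{256},\qquad m'\le m\le\frac{\alpha n}{1-\alpha}\le\frac{\alpha'n'}{1-\alpha'}.$$

The selection of $T$ is independent of the values of the examples. So, given $(n',m')$, the sample $T$ is a training set from our threat model with those sizes, and Theorem 9 applies when $C_1$ is large. Since $\phi_T$ protects every kept example,

$$\Pr[T\text{ is faulty}]\le\delta'+2e^{-cn}\le2\delta'.$$

By Markov's inequality, $W_j$ fails to be good with probability at most $32\delta'$. A second application shows that at least $3/4$ of the prefixes $W_j$, $j\in I$, are good, except with probability $128\delta'=\delta/4$.

**Part 2 – Reading the Sample Backward.** Let $Z_j$ indicate that $W_j$ is good, that example $j+1$ is clean, and that $g_{W_j}$ does not protect it.

Let $\mathcal B_j$ be the $\sigma$-field generated by the unordered tagged sample $W_j$ and the tagged examples in positions $j+1,\dots,N$. These $\sigma$-fields grow as $j$ decreases, and $Z_j$ is $\mathcal B_j$-measurable. Given $\mathcal B_{j+1}$, example $j+1$ is a uniformly random member of $W_{j+1}$. Lemma 11 gives

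$$\mathbb E[Z_j\mid\mathcal B_{j+1}]=\frac{|B(W_{j+1})|}{j+1}\lesssim\frac\Delta N.$$

By (F5), $\sum_{j\in I}Z_j\lesssim\Delta$, except with probability $\delta/4$.

**Part 3 – Reading the Sample Forward.** Let $\mathcal A_j$ be generated by the first $j$ tagged examples, and let $n_j$ count the clean ones among them. Given $\mathcal A_j$, the next example is clean with probability $(n-n_j)/(N-j)$, and in that case it is a fresh draw from $\mathcal D$. Hence

$$\mathbb E[Z_j\mid\mathcal A_j]=\frac{n-n_j}{N-j}\,\mathbf 1\{W_j\text{ good}\}\,\mathcal L(g_{W_j}).$$

Except with probability $e^{-cn}\le\delta/4$, at least $n/4$ clean examples come after position $N/2$. The first factor is then at least $n/(4N)$ for all $j\in I$. By (F5) and Part 2, outside one further event of probability $\delta/4$,

$$\sum_{j\in I:\ W_j\text{ good}}\mathcal L(g_{W_j})\lesssim\frac{N\Delta}n.$$

**Part 4 – Voting.** If $g$ does not protect an example, then at least half of the voters misclassify one particular patched version of it. By Part 1, at least $|I|/4$ of these voters come from good prefixes. Therefore

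$$\mathcal L(g)\le\frac4{|I|}\sum_{j\in I:\ W_j\text{ good}}\mathcal L(g_{W_j})\lesssim\frac\Delta n.\qquad∎$$

### A.4 Optimal Sample Complexity

**Theorem 8 (restated).** *The bound (2) holds for every $\mathcal H$ and $\mathcal F$. For each $d\ge3$, one pair $(\mathcal H,\mathcal F)$ attains it, up to a constant, for all $\varepsilon,\delta\le c$ and all $\alpha$.*

*Proof of the upper bound.* Let $C\ge1$ be the constant in Theorem 10. Use $\ln(ex)\le x$ with $x=n\varepsilon\ell/(2Cd)$, together with $\ell\ge1-\alpha$, to get

$$\frac d\ell\ln\frac{en}{d(1-\alpha)}\le\frac{\varepsilon n}{2C}+\frac d\ell\ln\frac{2C}{\varepsilon(1-\alpha)^2}.$$

So $C\Delta/n\le\varepsilon$ whenever $n$ exceeds a large constant times the right side of (2). ∎

*Proof of the lower bound.*

**Part 1 – The Class.** Let $r=\lfloor(d-1)/2\rfloor$. Let $\mathbb K$ be the algebraic closure of $\mathbb F_2$, which is countable and contains $\mathbb F_q$ for every power of two $q$. Put

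$$\mathcal X=\left(([r]\times\mathbb K^2)\cup\{\oplus,\ominus\}\right)\times\{0,1\},\qquad f(u,b)=(u,1),\qquad\mathcal F=\{\mathrm{id},f\}.$$

For a tuple $\theta=(\theta_1,\dots,\theta_r)$ of nonvertical lines, let $h_\theta(u,b)=+1$ exactly when $u=\oplus$, or $u=(i,v)$ with $v\in\theta_i$. Let $h_{\rm trig}(u,b)=+1$ exactly when $b=1$. The class $\mathcal H$ consists of these functions.

Two distinct points lie on at most one line, so the functions $h_\theta$ have VC dimension $2r$. Adding one function raises this by at most one, so $\mathcal H$ has VC dimension at most $d$. Each $h_\theta$ ignores $b$, so it has zero robust loss whenever it is the true labeler.

Suppose a learner solves Problem 7 for all $n\ge n_0$.

**Part 2 – The Classical Terms.** Take $m=0$. Any distribution labeled by some $h_\theta$ becomes balanced if we give it weight $1/2$ and put mass $1/4$ on each of $(\oplus,1)$ and $(\ominus,0)$. Samples from this mixture can be simulated from samples of the original distribution. Our learner therefore PAC learns $\{h_\theta\}$ to error $2\varepsilon$ from $n_0$ examples. By (F4),

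$$n_0\gtrsim\frac{d+\ln(1/\delta)}\varepsilon.\tag{4}$$

**Part 3 – The Poisoned Instances.** Let $\beta=\alpha/(16(1-\alpha))$. Let $q\geq 2$ be the least power of two for which

$$\omega:=\frac{\max(1,\beta)}{q-1}\le12\varepsilon.$$

By minimality, $\omega\ge4\varepsilon$. Also $q\ge1/(384\varepsilon(1-\alpha))$. For $\varepsilon\le c$, it follows that

$$q\ge2^{16},\qquad\ln q\ge\frac12\ln\frac1{\varepsilon(1-\alpha)}.$$

Let $G=[r]\times\mathbb F_q^2$. Draw the lines $\theta_i$ independently and uniformly among the nonvertical lines with coefficients in $\mathbb F_q$. Let $\Lambda_\theta\subseteq G$ consist of their $rq$ points. Define $\mathcal D_\theta$ by placing

- mass $1/2$ uniformly on $(G\setminus\Lambda_\theta)\times\{0\}$,
- mass $\omega$ uniformly on $\Lambda_\theta\times\{1\}$, and
- mass $1/2-\omega$ on $(\oplus,1)$.

The true labeler is $h_\theta$, and the attack is $(f,+1)$. The hypothesis $h_{\rm trig}$ has zero clean error and zero miss rate.

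Let $\nu=20n_0$. Independently draw $n\sim\operatorname{Poi}(\nu)$ and $m\sim\operatorname{Poi}(\beta\nu)$. Then $\Pr[n<\nu/2]\le e^{-\nu/8}<1/8$ and $\Pr[m>8\beta\nu]\le1/8$. Outside these events, $n\ge n_0$ and $m\le\alpha(n+m)$. So the learner achieves robust loss at most $\varepsilon$ with probability at least $\frac34(1-\delta)\ge\frac12$.

**Part 4 – The Sample Reveals Little.** Given $\theta$, the multiplicities of the labeled examples are independent Poisson variables. Apart from $(\oplus,1)$, whose mean does not depend on $\theta$, the means are as follows.

| | example $((u,0),-1)$ | example $((u,1),+1)$ |
|---|---|---|
| $u\in G\setminus\Lambda_\theta$ | $\lambda_-=\dfrac{\nu}{2rq(q-1)}$ | $\lambda_+=\dfrac{\beta\nu}{rq(q-1)}$ |
| $u\in\Lambda_\theta$ | $0$ | $\lambda_+'=\dfrac{\omega\nu}{rq}$ |

Call this law $P_\theta$. Let $P_0$ be the law that uses the first row for every $u\in G$.

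The divergence of $\operatorname{Poi}(\lambda')$ from $\operatorname{Poi}(\lambda)$ is $\lambda'\ln(\lambda'/\lambda)-\lambda'+\lambda$. Since $\lambda'_+/\lambda_+=\max(1,1/\beta)\geq 1$,

$$\begin{aligned}\operatorname{KL}(P_\theta\|P_0)&\le rq\left(\lambda_-+\lambda_+'\ln\frac{\lambda_+'}{\lambda_+}\right)\\&=\nu\omega\left(\frac1{2\max(1,\beta)}+\ln\max\left(1,\frac1\beta\right)\right)\\&\le2\nu\omega\ln\left(1+\frac1\beta\right)\ \le\ 32\,\nu\omega\ell\ \lesssim\ n_0\varepsilon\ell.\end{aligned}\tag{5}$$

**Part 5 – Guessing Rarely Succeeds.** Fix a classifier $g$, and let $A=\{u\in G:g(u,1)=+1\}$. Under $\mathcal D_\theta$,

$$\mathcal L(g)\ge\omega\frac{|\Lambda_\theta\setminus A|}{rq}+\frac{|A\setminus\Lambda_\theta|}{2rq^2}.$$

So $\mathcal L(g)\le\varepsilon$ requires both $|A\cap\Lambda_\theta|\ge3rq/4$ and $|A|\le rq+2\varepsilon rq^2\le|G|/8$.

Fix $A$ with $|A|\le|G|/8$. Let $X_i$ be the fraction of the $q$ points of the $i$th line that lie in $A$. These points are pairwise independent, and each is uniform in its column. Hence $\operatorname{Var}X_i\le1/(4q)$ and $\sum_i\mathbb EX_i\le r/8$.

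If $\sum_iX_i\ge3r/4$, then at least $r/2$ indices satisfy $X_i-\mathbb EX_i\ge1/4$. These events are independent, and each has probability at most $4/q$ by Chebyshev's inequality. A classifier chosen independently of $\theta$ therefore succeeds with probability at most

$$2^r(4/q)^{r/2}=(16/q)^{r/2}.$$

**Part 6 – Conclusion.** Compare two experiments with $\theta$ drawn as above. In the first, the learner receives a sample from $P_\theta$, and it succeeds with probability at least $1/2$. In the second, it receives a sample from $P_0$, and it succeeds with probability at most $(16/q)^{r/2}$. The data processing inequality, applied to the indicator of success, gives

$$\mathbb E_\theta\operatorname{KL}(P_\theta\|P_0)\ge\frac r4\ln\frac q{16}-\ln2\ge\frac r8\ln q.$$

Combining this with (5) yields

$$n_0\gtrsim\frac{d}{\varepsilon\ln(1/\alpha)}\ln\frac1{\varepsilon(1-\alpha)}.$$

Together with (4), this proves the lower bound. ∎
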